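\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\lmsa}{\textsc{LMSA}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\oD}{\overline{\mathcal{D}}}
\newcommand{\hD}{\widehat{\mathcal{D}}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{An Elementary Proof of the Guarantee for Multiple-Source
Adaptation with Limited Target Labeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Mansour, Mohri, Ro, Suresh
and Wu, by which $m_0$ labeled target points suffice to choose a mixture
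of $p$ sources at a cost of $\widetilde O(\sqrt{p/m_0})$ in excess risk.
The proof uses a single auxiliary hypothesis. It needs no comparison of
the minimizers for nearby mixtures, no uniform deviation bound on the
target sample, and no quoted concentration theorem. It gives the original
constants, and the same argument removes a factor $p$ from inside the
logarithm. We also give a short, complete proof of the accompanying lower
bound.
\end{abstract}

\section{Introduction}

A labeled sample that is too small for training a model may still be large
enough for choosing among models trained elsewhere. In multiple-source
adaptation, such models are obtained by weighting the data of $p$ source
domains in different ways. How much is lost by letting a small target
sample choose the weights?

Adaptation bounds in terms of a distance that depends on the hypothesis
set were given by \citet{bendavid2007} and \citet{mansour2009}. The
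distance used here is the label-discrepancy of \citet{mohri2012}.
\citet{konstantinov2019} and \citet{deng2023} chose source weights by
minimizing bounds built from source-to-target discrepancies, while
\citet{faw2019} searched for them with a validation set.

\citet{mansour2021} introduced the \lmsa\ algorithm, which trains one
model for each weight in a cover of the simplex and keeps the one that
does best on the $m_0$ target points. Their main theorem bounds the cost
of this choice by $\widetilde O(\sqrt{p/m_0})$ for every hypothesis set,
and they sketched a lower bound of order $\sqrt{p/m_0}$. Recently,
\citet{wegel2026} showed that selecting from a cover of the Pareto front
can do better than \lmsa. Their guarantee concerns a different algorithm
and assumes that the source risks are known exactly. We know of no proof
of the \lmsa\ theorem other than the original one.

This paper gives a simpler proof. The triangle inequality exhibits one
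good candidate, and the inequality $e^u \le 1+u+u^2$ shows that a much
worse candidate is unlikely to beat it on the target sample. The tools are
classical. Covers are counted by the usual volume argument (for the
simplex, see for example \citealp[Lemma~37]{underwood2025}). The
exponential moment method is that of Bernstein and \citet{chernoff1952},
and applying it to differences of losses is standard in the analysis of
hold-out selection \citep{blanchard2006}. Our contribution is to arrange
these tools so that the intermediate steps of the original argument are
no longer needed.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:unknown}
contains the theorem with its entire proof, and then states the lower
bound. Section~\ref{sec:alt} compares the proof with the original.

\section{Preliminaries}
\label{sec:prelim}

We work in the setting of \citet{mansour2021}, and cite the section
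numbers of their arXiv version.

\subsection{Definitions and notation}

Let $\sH$ be a set of maps from an input space $\sX$ to the simplex
$\Delta_\sY$ over a label set $\sY$, and let
$\ell\colon \Delta_\sY\times\sY\to[0,M]$ be a loss, with $M>0$. For
distributions $\sD,\sD'$ on $\sX\times\sY$, write
\[
\sL_\sD(h)=\E_{(x,y)\sim\sD}[\ell(h(x),y)],
\qquad
\disc(\sD,\sD')=\sup_{h\in\sH}|\sL_\sD(h)-\sL_{\sD'}(h)|.
\]
As a supremum distance between functions on $\sH$, the discrepancy
satisfies the triangle inequality.

The target is $\sD_0$ and the sources are $\sD_1,\dots,\sD_p$. The learner
receives $m_k$ points from each $\sD_k$, all independent, and $\hD_k$ is
their empirical distribution. The target points are $(x_i,y_i)$,
$1\le i\le m_0$. For $\lambda$ in the probability simplex
$\Delta_p\subset\mathbb R^p$, let
\[
\sD_\lambda=\sum_{k=1}^p\lambda_k\sD_k,
\qquad
\oD_\lambda=\sum_{k=1}^p\lambda_k\hD_k .
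\]
A set $\Lambda\subseteq\Delta_p$ is an \emph{$\epsilon$-cover} if every
point of $\Delta_p$ is within $\ell_1$-distance $\epsilon$ of a point of
$\Lambda$. It is \emph{minimal} if it has the least possible cardinality.

\subsection{Problem formulation}

The benchmark for the excess risk is the minimum of
\[
\cE(\lambda)=2\disc(\sD_0,\sD_\lambda)+2\disc(\sD_\lambda,\oD_\lambda).
\]
This function is continuous on $\Delta_p$, and $\lambda^*$ denotes a
minimizer. Both $\cE$ and $\lambda^*$ depend on the source samples, but
not on the target sample. The learner does not know $\lambda^*$.

\section{Unknown target mixture}
\label{sec:unknown}

\subsection{\lmsa\ algorithm}

Figure~\ref{fig:lmsa} recalls the algorithm. As is implicit in the
original, the minimizers in its first step are assumed to exist and are
chosen without looking at the target sample. Ties in the second step may
be broken in any way.

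\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.8\textwidth}
\begin{enumerate}
\item For each $\lambda\in\Lambda$, find a minimizer $h_{\oD_\lambda}$ of
$\sL_{\oD_\lambda}$ over $\sH$. Call these hypotheses the
\emph{candidates}.
\item Output a candidate $h_m$ with the least value of $\sL_{\hD_0}$.
\end{enumerate}
\end{minipage}}
\caption{The algorithm \lmsa$(\Lambda)$ of \citet{mansour2021}.}
\label{fig:lmsa}
\end{figure}

The following is the main theorem of \citet[Section~4.1]{mansour2021}.

\begin{theorem}
\label{thm:main}
Let $0<\epsilon\le1$ and $0<\delta<1$, and let $\Lambda$ be a minimal
$\epsilon$-cover of $\Delta_p$. With probability at least $1-\delta$, the
output of \lmsa$(\Lambda)$ satisfies
\[
\sL_{\sD_0}(h_m)-\inf_{h\in\sH}\sL_{\sD_0}(h)
\le \cE(\lambda^*)+2\epsilon M
+2M\sqrt{\frac{p\log\frac{p}{\delta\epsilon}}{m_0}} .
\]
\end{theorem}

\begin{proof}
\emph{The cover is small.} Take points $\lambda\in\Delta_p$ at pairwise
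distances greater than $\epsilon$. The simplices
$\lambda+\frac\epsilon2\Delta_p$ lie in $(1+\frac\epsilon2)\Delta_p$, and
they are disjoint because $\Delta_p$ has diameter at most $2$. Comparing
$(p-1)$-dimensional volumes, there are at most $(1+2/\epsilon)^{p-1}$ such
points. A maximal family of them is an $\epsilon$-cover, so
\begin{equation}
\label{eq:count}
|\Lambda|\le(3/\epsilon)^{p-1}\le(p/\epsilon)^p .
\end{equation}

\emph{One candidate is good.} Condition on the source samples, which fixes
$\lambda^*$ and the candidates. Choose $\mu\in\Lambda$ with
$\|\mu-\lambda^*\|_1\le\epsilon$, so that
$\disc(\oD_{\lambda^*},\oD_\mu)\le\epsilon M$. The triangle inequality
along $\sD_0,\ \sD_{\lambda^*},\ \oD_{\lambda^*},\ \oD_\mu$ gives
$\disc(\sD_0,\oD_\mu)\le r$, where $r=\frac12\cE(\lambda^*)+\epsilon M$.
Thus the candidate $g=h_{\oD_\mu}$ satisfies, for all $h\in\sH$,
\begin{equation}
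\label{eq:good}
\sL_{\sD_0}(g)-\sL_{\sD_0}(h)
\le \sL_{\oD_\mu}(g)-\sL_{\oD_\mu}(h)+2r\le 2r .
\end{equation}

\emph{Bad candidates lose to it.} Let
$\eta=\sqrt{\log(|\Lambda|/\delta)/m_0}$, and call a candidate $h$
\emph{bad} if $\sL_{\sD_0}(h)>\sL_{\sD_0}(g)+2M\eta$. For a bad $h$, the
variables $Z_i=[\ell(g(x_i),y_i)-\ell(h(x_i),y_i)]/M$ are i.i.d.\ in
$[-1,1]$ with mean below $-2\eta$, which forces $\eta<1/2$. The algorithm
can output $h$ only if $\sum_iZ_i\ge0$. Markov's inequality and the bound
$e^u\le1+u+u^2$ for $|u|\le1$ give
\begin{equation}
\label{eq:bad}
\Pr[h_m=h]\le\big(\E e^{\eta Z_1}\big)^{m_0}
\le(1-2\eta^2+\eta^2)^{m_0}\le e^{-m_0\eta^2}=\frac{\delta}{|\Lambda|}.
\end{equation}
There are at most $|\Lambda|$ candidates, so with probability at least
$1-\delta$ the output is not bad. Its excess risk is then at most
$2r+2M\eta$ by \eqref{eq:good}. This proves the theorem, since
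$|\Lambda|/\delta\le(p/(\delta\epsilon))^p$ by \eqref{eq:count}.
\end{proof}

The same argument gives a sharper bound, in which the source distributions
appear only through their samples.

\begin{corollary}
\label{cor:sharp}
In the setting of Theorem~\ref{thm:main}, for any fixed source samples,
with probability at least $1-\delta$ over the target sample, the excess
risk of $h_m$ is at most
\[
2\min_{\lambda\in\Delta_p}\disc(\sD_0,\oD_\lambda)+\epsilon M
+2M\sqrt{\frac{(p-1)\log\frac3\epsilon+\log\frac1\delta}{m_0}} .
\]
\end{corollary}

\begin{proof}
Let $\lambda$ attain the minimum, and choose $\mu\in\Lambda$ within
$\epsilon$ of it. The coordinates of $\lambda-\mu$ sum to zero, so for all
$h\in\sH$,
\[
|\sL_{\oD_\lambda}(h)-\sL_{\oD_\mu}(h)|
=\Big|\sum_{k=1}^p(\lambda_k-\mu_k)\big(\sL_{\hD_k}(h)-\tfrac M2\big)\Big|
\le\frac{\epsilon M}{2}.
\]
Hence \eqref{eq:good} holds with
$r=\disc(\sD_0,\oD_\lambda)+\epsilon M/2$. Conclude as before, using the
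first inequality of \eqref{eq:count}.
\end{proof}

For $m_0\ge p$ and constant $\delta$, the choice $\epsilon=\sqrt{p/m_0}$
makes the last two terms $O\big(M\sqrt{(p/m_0)\log(em_0/p)}\big)$. Thus a
fixed penalty is reached with $O(p)$ target points, where
Theorem~\ref{thm:main} asks for order $p\log p$.

\subsection{Lower bound}

\citet[Section~4.4]{mansour2021} also state that no algorithm avoids a
penalty of order $\sqrt{p/m_0}$. This plays no part in the proof above,
but it too has a short proof, given in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
Let $p\ge2$ and $m_0\ge1$. There are a hypothesis set $\sH$, a loss with
values in $[0,1]$, and sources $\sD_1,\dots,\sD_p$ with the following
property. For every randomized algorithm $\cA$ that knows the sources and
receives $m_0$ target points, some target $\sD_0$ has $\cE(\lambda^*)=0$
and
\[
\E[\sL_{\sD_0}(h_\cA)]-\min_{h\in\sH}\sL_{\sD_0}(h)
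\ge\frac1{16}\min\Big\{1,\sqrt{\frac p{m_0}}\Big\}.
\]
\end{theorem}

Two conditions that are tacit in the original are explicit here. The
truncation is needed because the loss is bounded by one. The condition
$p\ge2$ is needed because, with a single known source and
$\cE(\lambda^*)=0$, minimizing the source risk is already optimal.

\section{Alternative techniques}
\label{sec:alt}

The original proof of Theorem~\ref{thm:main} has the same three tasks as
ours: to count the cover, to find a good candidate, and to control the
selection. It counts with a grid, which takes about the same effort as
the volume argument and puts a factor $p$ inside the logarithm. The
savings are in the other two tasks.

To find a good candidate, the original proof moves from hypothesis to
hypothesis. It introduces minimizers for each of $\sD_\lambda$,
$\oD_\lambda$ and $\oD_\mu$. It links them by a chain of five
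inequalities, one of which requires a second chain of four to show that
the minimizer for $\mu$ is nearly optimal for $\lambda$. We move from
distribution to distribution instead, and minimize only once, at the end.
Two of the three minimizers disappear, and the two chains are replaced by
the triangle inequality and \eqref{eq:good}.

The comparison in \eqref{eq:good} is the standard one for empirical risk
minimization, and \citet[Appendix~B]{mansour2021} use it to bound the
excess risk of $h_{\oD_\lambda}$ by $\cE(\lambda)$ for a fixed weight.
Quoting that bound at $\mu$ and then comparing $\cE(\mu)$ with
$\cE(\lambda^*)$ term by term costs $3\epsilon M$, more than the theorem
allows. Our path does not visit $\sD_\mu$, so it pays for the change of
weights only once.

To control the selection, the original proof invokes McDiarmid's
inequality and a union bound. Written out, this step bounds the deviation
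of each candidate's empirical risk from its true risk, and then converts
these bounds into an oracle inequality for $h_m$. In \eqref{eq:bad}, we
bound the probability of each bad output directly. No deviation bound or
conversion is needed, and a second-order Taylor bound replaces the
concentration theorem while giving exactly the constant $2$ in the
statement.

\section{Conclusion}

We derived the \lmsa\ guarantee, with its original constants, from a
volume count, the triangle inequality and Markov's inequality. The
argument holds conditionally on the source samples. For $m_0\ge p\ge2$ and
constant $\delta$, it gives a penalty within a factor
$O(\sqrt{\log(em_0/p)})$ of the lower bound.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

As in the sketch of \citet[Appendix~E]{mansour2021}, we attach two
oppositely labeled sources to each input. As printed, their sources have
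uniform input marginals, which shrinks the label bias of the target by a
factor of order $p$. We use point masses instead. In place of Fano's
inequality, we adapt the classical Bayesian argument for agnostic learning
(\citealp[Chapter~14]{devroye1996}; see also \citealp{kontorovich2016}).

Let $q=\lfloor p/2\rfloor\ge p/3$, $\sX=\{1,\dots,q\}$ and
$\sY=\{-1,1\}$. Identify a distribution on $\sY$ with its mean. Let $\sH$
consist of all maps $\sX\to[-1,1]$, and let $\ell(h(x),y)=(1-yh(x))/2$,
the probability of predicting the wrong label. The sources are the $2q$
point masses on $\sX\times\sY$, with one repeated if $p$ is odd. Then
$\hD_k=\sD_k$ for $k\ge1$, and every target is a mixture of the sources.
Hence $\cE(\lambda^*)=0$ for every target.

Put $\gamma=\frac12\min\{1,\sqrt{q/m_0}\}$, draw $\sigma$ uniformly from
$\{-1,1\}^q$, and let $\sD_0(x,y)=(1+\gamma\sigma_xy)/(2q)$. Since
$\sL_{\sD_0}(h)=\frac12-\frac{\gamma}{2q}\sum_x\sigma_xh(x)$, the excess
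risk of $h$ is
\begin{equation}
\label{eq:excess}
\frac{\gamma}{2q}\sum_{x=1}^q\big(1-\sigma_xh(x)\big).
\end{equation}

Let $S$ be the target sample, let $T_x=\sum_iy_i1_{x_i=x}$, and define
$\beta$ by $\tanh\beta=\gamma$. The likelihood factors over the inputs, so
the posterior odds of $\sigma_x=1$ are
$\big(\frac{1+\gamma}{1-\gamma}\big)^{T_x}=e^{2\beta T_x}$. As $T_x$ is an
integer and $\tanh$ is subadditive on $[0,\infty)$,
\[
\big|\E[\sigma_x\mid S]\big|=\tanh(\beta|T_x|)\le\gamma|T_x| .
\]
Given $\sigma$, the variable $T_x$ is a sum of $m_0$ independent terms
with mean $\gamma\sigma_x/q$ and second moment $1/q$. Given $S$, the
output $h_\cA$ is independent of $\sigma$. Using $|h_\cA(x)|\le1$, the
Cauchy--Schwarz inequality and $\gamma^2m_0/q\le1/4$, we get
\[
\E[\sigma_xh_\cA(x)]\le\gamma\sqrt{\E T_x^2}
\le\sqrt{\frac{\gamma^2m_0}{q}+\Big(\frac{\gamma^2m_0}{q}\Big)^2}
\le\frac{\sqrt5}{4}.
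\]
By \eqref{eq:excess}, the expected excess risk of $h_\cA$, averaged over
$\sigma$, is at least
\[
\frac\gamma2\Big(1-\frac{\sqrt5}{4}\Big)
\ge\frac{4-\sqrt5}{16\sqrt3}\min\Big\{1,\sqrt{\frac p{m_0}}\Big\}
\ge\frac1{16}\min\Big\{1,\sqrt{\frac p{m_0}}\Big\}.
\]
Some value of $\sigma$ attains at least this average, and it defines the
required target. \qed

\end{document}
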